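# A sharp radius for false solutions of penalized γ-logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized γ-divergence regression is justified by showing that the oracle estimator is a local minimizer of its objective. We ask which other models give local minimizers, and how far from the origin they begin. We study γ-logistic regression with the SCAD or MCP penalty, well-conditioned Gaussian covariates, a bounded signal, and a smooth monotone mislabeling mechanism that depends on the true linear predictor. We assume that $p\ge n$, that $k^2\log p\log n=o(n)$, and that the tuning parameter satisfies $\sqrt{\log p/n}\lesssim\lambda\ll k^{-1/2}$.

Suppose the true model has at most $k$ variables, and consider vectors with at most $k$ nonzero entries. False stationary points first appear at norm $\{I_\gamma+o_p(1)\}n/H$, and false local minimizers at norm $\{J_\gamma+o_p(1)\}n/H$, where $H=k\log(p/k)+(k-1)\log(n/k)$. The constants $I_\gamma<J_\gamma$ have explicit variational formulas and depend on γ alone. Below these radii, every such point estimates the true direction consistently. Without a bound on the norm, any prescribed set of $k\ge2$ variables, with any prescribed signs, carries a strict local minimizer with probability tending to one. It still does so after any single observation is deleted.

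**Keywords** γ-divergence · Mislabeled data · Oracle property · Spurious local minimizer · High-dimensional data

## 1 Introduction

A bounded loss limits the damage that a wrong label can do. The γ-divergence (Fujisawa and Eguchi 2008) gives such a loss for logistic regression, and it requires no model for the mislabel probabilities (Hung et al. 2018). Ren et al. (2021) combined it with a folded concave penalty for high-dimensional data. Their main theorem states that the oracle estimator is a local minimizer of the penalized objective. In their gene expression study, they support the selected genes by showing that the selection survives leaving out one sample.

A theorem of this kind does not say which local minimizer is the oracle (Fan et al. 2014). Here the difficulty takes a special form. The loss and the penalty are both bounded, so the objective flattens far from the origin, where a few observations determine its shape. This leads to two questions. Up to what radius can a sparse local minimizer be trusted? Beyond that radius, does being a local minimizer distinguish the true model at all?

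Earlier work on nonconvex empirical risks falls into two groups. The first excludes false solutions from a restricted region. Loh and Wainwright (2015) use restricted strong convexity and a side constraint. Loh (2017) treats robust losses within a constant distance of the truth. Mei et al. (2018) prove uniqueness of the local minimum for a sigmoid least-squares loss on a fixed ball, with constants that depend on the ball. Maillard et al. (2020), Asgari et al. (2025) and Montanari and Saeed (2026) study the expected number of critical points when $n$ and $p$ are proportional. A small expectation excludes false solutions, but a large one does not prove that they exist.

The second group exhibits false solutions. Auer et al. (1996) construct special data sets on which a single neuron has exponentially many local minima. Wang et al. (2026) find spurious minima in nonsmooth problems whose population risk is benign. Closest in spirit is Reeds (1985), who showed that the Cauchy location likelihood has a Poisson number of false local maxima, far from the true value. We know of no result that locates the boundary between the two behaviors for a smooth bounded classification loss.

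This article makes two contributions, under the Gaussian design and sparsity conditions of Section 2.2. First, we find the boundary, including its constant. The region in which sparse solutions can be trusted has radius of order $n/(k\log p)$, which diverges. It has two sharp edges, one for stationary points and a larger one for local minimizers. Second, we show that almost every signed model of size $k\ge2$ gives a strict local minimizer, and that these models pass the leave-one-out check. Both results hold for correct labels as well as mislabeled ones.

The proofs balance a large deviation cost against the number of available hyperplanes, as in the law of Erdős and Rényi (1970). Existence is proved by planting a solution and applying the second moment method. This is a standard device for random constraint satisfaction problems (Achlioptas and Coja-Oghlan 2008). Bickel et al. (2018) study related exceptional projections of a Gaussian sample.

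## 2 Methodology

### 2.1 The penalized γ-logistic estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $x_i\in\mathbb R^p$ and labels coded as $y_i\in\{-1,1\}$. Put $z_i=y_ix_i$ and $\sigma(t)=1/(1+e^{-t})$. For a fixed $\gamma>0$, the objective of Ren et al. (2021) is

$$
Q(\beta)=\ell(\beta)+\sum_{j=1}^p p_\lambda(|\beta_j|),\qquad 
\ell(\beta)=-\frac1n\sum_{i=1}^n\omega(z_i^T\beta),\qquad 
\omega(t)=\sigma\{(1+\gamma)t\}^{\gamma/(1+\gamma)}. \tag{1}
$$

Up to rescaling, this loss is also the generalized cross entropy of Zhang and Sabuncu (2018) and the α-loss (see Sypherd et al. 2023).

The penalty is SCAD (Fan and Li 2001) or MCP (Zhang 2010), with fixed shape parameter $a$. Thus $p_\lambda$ is concave and nondecreasing, $p_\lambda'(0+)=\lambda$, and $p_\lambda$ is constant on $[a\lambda,\infty)$. We call β *stationary* if $\nabla_j\ell(\beta)+p'_\lambda(|\beta_j|)\operatorname{sgn}(\beta_j)=0$ when $\beta_j\ne0$, and $|\nabla_j\ell(\beta)|\le\lambda$ when $\beta_j=0$. Every local minimizer is stationary.

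Define $A(t)=t\omega'(t)$, $B(t)=-t^2\omega''(t)$ and

$$
\Psi(\theta_1,\theta_2)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\big\{1-e^{\theta_1A(t)+\theta_2B(t)}\big\}\,dt .
$$

The two constants in our results are

$$
I_\gamma=\max_{\theta\ge0}\Psi(\theta,0),\qquad J_\gamma=\max_{\theta_1,\theta_2\ge0}\Psi(\theta_1,\theta_2). \tag{2}
$$

**Remark 1** The following picture motivates (2). When β has a large norm $b$, only about $n/b$ observations lie close enough to its hyperplane to affect the derivatives of $\ell$. Their margins are almost uniformly spread. Since $\int A<0$, they normally pull β toward the origin. Canceling this pull has probability about $\exp(-I_\gamma n/b)$. Obtaining the curvature of a minimum as well has probability about $\exp(-J_\gamma n/b)$. A false solution appears once there are enough hyperplanes to try.

### 2.2 Statistical properties

Let $\beta^*$ be the true coefficient, with support $S$. Write $\|\beta\|_\Sigma=(\beta^T\Sigma\beta)^{1/2}$, and call β *$k$-sparse* if it has at most $k$ nonzero entries. The quantities $p,k,\lambda,\Sigma$ and $\beta^*$ may depend on $n$, while $c_0>0$ is fixed. We use three conditions.

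**Condition 1.** $x\sim N(0,\Sigma)$. The eigenvalues of Σ and the norm $\|\beta^*\|_2$ lie in $[c_0,1/c_0]$.

**Condition 2.** $\Pr(y=1\mid x)=\eta(x^T\beta^*)$, where

$$\eta(u)=\tau_0(u)\{1-\sigma(u)\}+\{1-\tau_1(u)\}\sigma(u).$$

The mislabel probabilities $\tau_0,\tau_1:\mathbb R\to[0,1/2]$ are fixed Lipschitz functions, and η is nondecreasing and not constant.

**Condition 3.** $p\ge n$, $k^2\log p\log n=o(n)$, $\lambda\ge c_0\sqrt{\log p/n}$ and $\sqrt k\lambda\to0$.

Condition 1 covers the autoregressive and banded covariances simulated by Ren et al. (2021), whose theorem is stated for bounded covariates. Condition 2 covers their mechanisms (S0), (S1) and (S2) with rates below $1/2$. Condition 3 allows $p$ to grow exponentially in a power of $n$. Put

$$H=k\log(p/k)+(k-1)\log(n/k).$$

All proofs are in the Appendix.

**Theorem 1** *Let Conditions 1–3 hold and let $|S|\le k$. Then $0<I_\gamma<J_\gamma<\infty$. For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold with probability tending to one.*

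1. *Let β be $k$-sparse. Suppose that β is a stationary point of $Q$ with $\|\beta\|_\Sigma\le(1-\varepsilon)I_\gamma n/H$, or a local minimizer with $\|\beta\|_\Sigma\le(1-\varepsilon)J_\gamma n/H$. Then*
$$
C^{-1}\le\|\beta\|_\Sigma\le C,\qquad 
\left\|\frac{\beta}{\|\beta\|_\Sigma}-\frac{\beta^*}{\|\beta^*\|_\Sigma}\right\|_\Sigma\le C\sqrt k\,\lambda .
$$

2. *$Q$ has a stationary point with $\|\beta\|_\Sigma\le(1+\varepsilon)I_\gamma n/H$, and a strict local minimizer with $\|\beta\|_\Sigma\le(1+\varepsilon)J_\gamma n/H$. Each has exactly $k$ nonzero entries, none of them in $S$, and satisfies $|\operatorname{corr}(x^T\beta,x^T\beta^*)|\le C\sqrt{k/p}$.*

Part 1 is stated for the direction because mislabeling generally biases the length. It describes the solutions in the ball and does not assert that one exists.

Call β *false* if $\beta=0$ or $\operatorname{corr}(x^T\beta,x^T\beta^*)\le1/2$. Let $R_{\rm st}$ be the infimum of $\|\beta\|_\Sigma$ over false $k$-sparse stationary points, and let $R_{\min}$ be the infimum over false $k$-sparse local minimizers. The two parts of Theorem 1 give the following.

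**Corollary 1** *Under the assumptions of Theorem 1, $HR_{\rm st}/n\to I_\gamma$ and $HR_{\min}/n\to J_\gamma$ in probability.*

The limits do not depend on the covariance, the signal, the mislabel probabilities or the penalty. Between the two radii there are false $k$-sparse stationary points, but none of them is a local minimizer.

In Theorem 1 the false support is chosen after seeing the data. The next result fixes it in advance.

**Theorem 2** *Let Conditions 1–3 hold with $k\ge2$, and let $\kappa_n\to\infty$. Take any nonrandom set $T$ of $k$ variables and any nonrandom signs $(\varsigma_j)_{j\in T}$. The following hold with probability tending to one, uniformly in $(T,\varsigma)$.*

1. *$Q$ has a strict local minimizer with support $T$, signs ς, and*
$$\frac{n}{k\log n}\le\|\beta\|_\Sigma\le\kappa_n\frac{n}{k\log n}.$$
2. *For every $i\le n$, the objective computed without observation $i$ also has a strict local minimizer with support $T$ and signs ς.*

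The set $T$ may consist of noise variables, or it may be $S$ with every sign reversed. Markov's inequality gives a simultaneous version.

**Corollary 2** *Under the assumptions of Theorem 2, the proportion of the $2^k\binom pk$ signed models that give a strict local minimizer of $Q$ tends to one in probability.*

So the property of giving a local minimizer, which the oracle theorem establishes for the true model, is shared by almost all models of size $k\ge2$. The norm of the solution supplies the missing information.

### 2.3 Computation

Theorem 1 gives a check that does not depend on the algorithm used. Under its assumptions, a $k$-sparse stationary point of norm below $(1-\varepsilon)I_\gamma n/H$ has a consistent direction, and the constant cannot be increased. Leave-one-out stability offers no such guarantee when refits may return any local minimizer. By Theorem 2, a model made entirely of noise can have selection frequency one.

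**Remark 2** A large γ shrinks the safe region quickly. The substitution $u=(1+\gamma)t$ gives

$$\sqrt{2\pi}\,(1+\gamma)\Psi(\theta,0)=\mu_1\theta-\tfrac12\mu_2\theta^2+O(\theta^3)\qquad(\theta\to0),$$

uniformly in $\gamma\ge1$. With ψ the digamma function, as $\gamma\to\infty$ we have

$$\mu_1=\psi(1)-\psi\Big(\frac{\gamma}{1+\gamma}\Big)\sim\frac{\pi^2}{6\gamma},\qquad \mu_2\to\int u^2\sigma'(u)^2du=\frac{\pi^2-6}{18}.$$

Since Ψ is concave, it follows that

$$I_\gamma\sim\frac{\pi^4}{4\sqrt{2\pi}\,(\pi^2-6)}\,\gamma^{-3}\approx2.51\,\gamma^{-3}.$$

## 3 Discussion

For Gaussian covariates and sparse coefficients, we have found where the first false stationary point and the first false local minimizer of penalized γ-logistic regression occur. We have also shown that, without a bound on the norm, almost every signed model of size $k\ge2$ gives a strict local minimizer.

The results are asymptotic and concern the model without an intercept. They do not cover dense stationary points. They also do not say which solution a given descent algorithm reaches, or that any false solution is a global minimizer. The corresponding problem for γ-Poisson regression remains open. There the derivatives near a hyperplane also depend on the counts, so we would not expect constants that are free of the response distribution.

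## Appendix

### Appendix A. Notation and lemmas

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the small radius $r$ used below. Condition 3 implies, for large $n$,

$$
k\le\sqrt n,\qquad \tfrac12k\log p\le H\le2k\log p,\qquad \frac nH\gg k\log n,\qquad \frac{H^2}n=o\Big(\frac{\log p}{\log n}\Big). \tag{3}
$$

Direct differentiation gives $\omega'>0$ and

$$
\omega'(-t)=e^t\omega'(t),\qquad s(t):=\frac{\omega''(t)}{\omega'(t)}=\gamma-(1+2\gamma)\sigma\{(1+\gamma)t\}. \tag{4}
$$

The function $s$ is strictly decreasing and vanishes at some $t_0<0$. The first three derivatives of ω are bounded by $Ce^{-\gamma|t|}$.

Let $\Phi=N(0,\Sigma)$, and let $P$ be the law of $z=yx$. Then

$$\frac{dP}{d\Phi}=1+\Delta(U),\qquad U=z^T\beta^*,\qquad \Delta(u)=\eta(u)-\eta(-u).$$

By Condition 2, Δ is odd, Lipschitz, nondecreasing and not identically zero, and $\sigma\le1+\Delta\le2$.

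**Local coordinates.** Let $|T|=k$, and let $\beta_0$ be supported in $T$ with $b=\|\beta_0\|_\Sigma\ge1$. Complete $v_1=\beta_0/b$ to a Σ-orthonormal basis $v_1,\dots,v_k$ of $\mathbb R^T$. For $h\in\mathbb R^k$ put

$$
t=z^T\beta_0,\qquad \xi=(t,z^Tv_2,\dots,z^Tv_k)^T,\qquad \beta(h)=(1+h_1)\beta_0+\sum_{j\ge2}h_jv_j .
$$

Then $z^T\beta(h)=t+\xi^Th$. Under Φ the entries of ξ are independent, $t\sim N(0,b^2)$, and the others are standard normal.

Given $t$, the variable $U$ is normal under Φ with mean $O(|t|/b)$. As Δ is odd and Lipschitz, $|E_\Phi\{\Delta(U)\mid t\}|\le C|t|/b$. Hence, whenever $|f(t)|\le Ce^{-c|t|}$,

$$
E_Pf(t)=\frac1{\sqrt{2\pi}\,b}\int f+O(b^{-2}),\quad\text{uniformly in }\beta_0. \tag{5}
$$

**Profiles.** For a positive function $q$ on $\mathbb R$ write

$$
d_1=\int Bq,\qquad d_2=-\int\omega''q,\qquad \operatorname{Ent}(q)=\frac1{\sqrt{2\pi}}\int(q\log q-q+1).
$$

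Call $q$ a *profile* if it is bounded, bounded away from zero, equal to one outside a compact set, and satisfies $\int Aq=0$, $d_1\ne0$ and $d_2>0$.

**Lemma 1** *We have $0<I_\gamma<J_\gamma<\infty$. For each $\varepsilon>0$ there is a profile with $d_1<0$ and $\operatorname{Ent}(q)\le(1+\varepsilon)I_\gamma$. There is also a profile with $d_1>0$ and $\operatorname{Ent}(q)\le(1+\varepsilon)J_\gamma$.*

*Proof* The function Ψ is smooth and strictly concave. It tends to $-\infty$ at infinity in the quadrant, because $A,B>0$ on $(0,\infty)$. So both maxima in (2) are attained.

By (4), $\int A<0$. Therefore $I_\gamma>0$, and its maximizer θ is positive and satisfies $\int Ae^{\theta A}=0$. Since $B=A-tA'$, integration by parts gives

$$
\int Be^{\theta A}=\theta^{-1}\int(e^{\theta A}-1)=-\sqrt{2\pi}\,I_\gamma/\theta<0 .
$$

Thus $\partial_2\Psi(\theta,0)>0$. It follows that $J_\gamma>I_\gamma$ and that the maximizer for $J_\gamma$ has $\theta_2>0$.

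Suppose this maximizer were $(0,\theta)$. Then $\int Be^{\theta B}=0$ and $\int Ae^{\theta B}\ge0$. Put $V=t^2\omega'$, so that $V'=2A-B$ and $B=-sV$. Let $G(v,s)=\int_0^ve^{-\theta su}du$. Since $G\{V(t),s(t)\}$ vanishes at $\pm\infty$,

$$
0=\int(2A-B)e^{\theta B}\,dt+\int\partial_sG\{V(t),s(t)\}\,s'(t)\,dt .
$$

The first integral is nonnegative. The second is positive, since both of its factors are negative for $t\ne0$. This is a contradiction. So the maximizer is interior, and $g=\theta_1A+\theta_2B$ satisfies $\int Ae^g=\int Be^g=0$ there.

For either maximizer we now have $\theta_1>0$, $\theta_2\ge0$ and $\int ge^g=0$. In particular, $\operatorname{Ent}(e^g)$ equals the corresponding maximum. For $0<v<\omega'(t_0)$, let $t_-<t_0<t_+$ be the two solutions of $\omega'(t)=v$. Then $A(t_-)<A(t_+)$ and $B(t_-)\le0\le B(t_+)$. A change of variable gives

$$
-\int\omega''e^g\,dt=\int_0^{\omega'(t_0)}\{e^{g(t_+)}-e^{g(t_-)}\}\,dv>0 .
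$$

Finally, replace $e^g$ by one outside a large interval, and add small multiples of the indicators of two fixed bounded intervals. Since $A$ and $B$ are linearly independent, these two intervals can be chosen so that the additions adjust $\int Aq$ and $\int Bq$ independently. Restore $\int Aq=0$. Keep $d_1$ negative in the first case, and make it slightly positive in the second. The changes in $d_2$ and in Ent can be made arbitrarily small. □

For $0<r\le1/64$ define

$$\nu(t)=r^{-1/2}(1+|t|),\qquad D_e=\{|\xi^Te|-\nu(t)/2\}_+ .$$

**Lemma 2** *Let $|f|+|f'|\le Ce^{-c|t|}$.*

(a) *For $\|h\|_2\le r$,*
$$|f(t+\xi^Th)-f(t)|\le C\sqrt r\,e^{-c|t|}+C\,1\{|\xi^Th/r|>\nu(t)\},$$
*and the indicator is at most $4rD_{h/r}^2$.*

(b) *For $\|e\|_2\le2$, $E_\Phi\exp(D_e^2/16)\le1+Cr/b$.*

(c) *There is a set $\mathcal E$ of at most $5^k$ vectors of norm 2 such that, for every sample, $\sup_{\|e\|_2\le1}\sum_iD_{e,i}^2\le\max_{e\in\mathcal E}\sum_iD_{e,i}^2$.*

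*Proof* If the indicator in (a) is zero, then $|\xi^Th|\le\sqrt r(1+|t|)$ and the mean value theorem applies. Otherwise use the boundedness of $f$. In that case $D_{h/r}\ge\nu/2\ge r^{-1/2}/2$.

For (b), $|\xi^Te|\le2|t|+|W|$, where $W$ is centered normal with variance at most 4 and is independent of $t$. Since $\nu\ge8|t|$, we have $D_e\le(|W|-\nu/4)_+$. Therefore

$$E_\Phi(e^{D_e^2/16}-1\mid t)\le E\,e^{3W^2/32}\;e^{-\nu(t)^2/512}.$$

Integrate against the density of $t$, which is at most $1/b$.

For (c), let $\mathcal E$ be twice a $1/2$-net of the unit sphere. Its convex hull contains the unit ball, and $D_e^2$ is convex in $e$. □

The next lemma shows that margins following a profile produce a critical point.

**Lemma 3** *Fix a profile $q$. Put $m=n/(\sqrt{2\pi}\,b)$, and assume $b\to\infty$ and $m/k\to\infty$. Suppose that the $z_i$ are independent with a common density $\rho\le C$ with respect to Φ, and that $\bar\rho=E_\Phi(\rho\mid\xi)$ satisfies*

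$$
b\,E_\Phi\big[e^{-\gamma|t|}\{\bar\rho-q(t)\}^2\big]\le\delta_n^2\to0. \tag{6}
$$

*For each sufficiently small fixed $r$, the following hold with probability tending to one, uniformly over such $\beta_0$ and ρ.*

- *The map $h\mapsto\ell\{\beta(h)\}$ has a critical point $\hat h$ with $\|\hat h\|_2\le r$.*
- *Its Hessian there is positive definite if $d_1>0$.*
- *$\sum_i\omega'\{z_i^T\beta(\hat h)\}\le Cm$.*
- *The same three statements hold for every sample obtained by deleting one observation.*

*Proof* Put $\ell_0(h)=-m^{-1}\sum_i\omega(t_i+\xi_i^Th)$ and $M=\operatorname{diag}(d_1,d_2,\dots,d_2)$.

First consider $h=0$. If $\bar\rho$ is replaced by $q(t)$, dominated convergence shows that the mean of $\nabla\ell_0(0)$ tends to zero and the mean of $\nabla^2\ell_0(0)$ tends to $M$. By the Cauchy–Schwarz inequality and (6), this replacement changes each mean by at most $C\delta_n$ in every unit direction. The total variance of $\nabla\ell_0(0)$ is at most $Ck/m\to0$.

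For a unit vector $e$, the variables $\omega''(t)(\xi^Te)^2$ and $e^{-c|t|}\{1+(\xi^Te)^2\}$ have $j$th absolute moments at most $C^jj!/b$. By Bernstein's inequality, their sums deviate from their means by more than $\epsilon m$ with probability at most $2e^{-c\epsilon^2m}$, for $0<\epsilon<1$. Take a union bound over a $1/4$-net of size $9^k$. With probability tending to one,

$$
\|\nabla\ell_0(0)\|_2\le r^2,\qquad \|\nabla^2\ell_0(0)-M\|\le r,\qquad 
\sup_{\|e\|_2\le1}\sum_ie^{-c|t_i|}\{1+(\xi_i^Te)^2\}\le Cm. \tag{7}
$$

Lemma 2(b), (c) and Markov's inequality also give

$$
\sup_{\|e\|_2\le1}\sum_iD_{e,i}^2\le C(rm+k)\le Crm \tag{8}
$$

with probability tending to one.

Now let $\|h\|_2\le r$ and $e'=h/r$. Separating the cases $|\xi^Te|>\nu$ and $|\xi^Te|\le\nu$ shows that

$$(\xi^Te)^2\,1\{|\xi^Te'|>\nu\}\le4D_e^2+4D_{e'}^2 .$$

Apply Lemma 2(a) to $f=\omega''$, and then use (7) and (8). This gives

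$$\sup_{\|h\|_2\le r}\|\nabla^2\ell_0(h)-M\|\le C\sqrt r .$$

For small $r$, the map $h\mapsto h-M^{-1}\nabla\ell_0(h)$ is therefore a contraction of the ball of radius $r$ into itself. Its fixed point is $\hat h$, and the Hessian there is positive definite when $M$ is. Lemma 2(a) with $f=\omega'$ gives the third statement.

For the last statement, take $e=\xi_i/\|\xi_i\|_2$ in (8). This yields $e^{-\gamma|t_i|}\|\xi_i\|_2^2\le Crm+C/r$ for every $i$. Deleting one observation thus changes $\nabla\ell_0(0)$ by $O(m^{-1/2})$ and $\nabla^2\ell_0(0)$ by at most $Cr$. All other bounds used above concern sums of nonnegative terms, so they remain valid. The same contraction argument applies. □

The last lemma transfers this conclusion to the actual data.

**Lemma 4** *Fix a profile $q$ and a sufficiently small $r$. Choose $b$ so that $m/k\to\infty$ and $m\le Ck\log p$. Let Π be a distribution on vectors $v$ with $\|v\|_\Sigma=1$ and exactly $k$ nonzero entries, each at least $c/\sqrt k$ in absolute value.*

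*Let $P_v\ll P$ satisfy the hypotheses of Lemma 3 with $\beta_0=bv$, uniformly in $v$, and put $\Lambda_v=\prod_i(dP_v/dP)(z_i)$. Suppose that, for some $K=K_n$,*

$$
\inf_vP_v(\Lambda_v\le e^K)\to1,\qquad 
\iint\min\{e^K,E_P\Lambda_v\Lambda_{v'}\}\,d\Pi(v)\,d\Pi(v')\le1+o(1). \tag{9}
$$

*Then, with $P$-probability tending to one, $Q$ has a stationary point with the support and signs of some $v$ in the support of Π, and with norm between $(1-2r)b$ and $(1+2r)b$. If $d_1>0$, this point is a strict local minimizer, and every leave-one-out objective has a strict local minimizer with the same support and signs.*

*Proof* Let $\Omega_v$ be the event that $\Lambda_v\le e^K$ and that the conclusions of Lemma 3 hold at $bv$. Put $Z=\int\Lambda_v1_{\Omega_v}d\Pi(v)$. Then $E_PZ=\int P_v(\Omega_v)\,d\Pi\to1$, and (9) gives $E_PZ^2\le1+o(1)$. Hence

$$P(Z>0)\ge(E_PZ)^2/E_PZ^2\to1 .$$

So some $\Omega_v$ occurs. Let $\hat\beta=\beta(\hat h)$ be the resulting point, and let $T$ be the support of $v$.

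By (3), $b/\sqrt k\to\infty$. The entries of $\hat\beta$ on $T$ therefore have the signs of $v$ and exceed $a\lambda$ in absolute value. The penalty is locally constant in those coordinates.

For large $C$, we have $E_P\exp\{(|z_{ij}|-C\sqrt{\log n})_+\}\le1+1/n$. A union bound shows that, with probability tending to one,

$$\max_{j\le p}\sum_i(|z_{ij}|-C\sqrt{\log n})_+\le2\log p .$$

On this event, the third statement of Lemma 3 and Condition 3 give

$$\|\nabla\ell(\hat\beta)\|_\infty\le C\,\frac{m\sqrt{\log n}+\log p}{n}=o(\lambda).$$

Thus $\hat\beta$ is stationary. Near $\hat\beta$, setting the coordinates outside $T$ to zero strictly decreases $Q$ unless they are already zero, because $p_\lambda'(0+)=\lambda$. If $d_1>0$, the Hessian on $T$ is positive definite, so $\hat\beta$ is a strict local minimizer. The same bounds apply to the leave-one-out samples. □

### Appendix B. Proof of Theorem 1

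The inequalities between the constants are in Lemma 1.

**Part 1, large norms.** Multiply the stationarity equations by $\beta_j$ and sum over $j$. This gives

$$\frac1n\sum_iA(z_i^T\beta)=\sum_jp_\lambda'(|\beta_j|)|\beta_j|\ge0 .$$

At a local minimizer, consider $\alpha\mapsto Q(\alpha\beta)$ near $\alpha=1$. The penalty is concave in α, so replacing it by its tangent line preserves the local minimum. The second derivative at $\alpha=1$ then gives $\sum_iB(z_i^T\beta)\ge0$.

Let $(\theta_1,\theta_2)$ be either maximizer in (2), let $\Psi_*$ be its value, and put $g=\theta_1A+\theta_2B$. At a point of the corresponding type, $\sum_ig(z_i^T\beta)\ge0$. We show that, for some constant $b_0$ and with probability tending to one,

$$
\sum_ig(z_i^T\beta)<0\quad\text{for all $k$-sparse β with }\ b_0\le\|\beta\|_\Sigma\le R:=(1-\varepsilon)\Psi_*n/H. \tag{10}
$$

Fix a center $\beta_0$ of norm $b\in[b_0,R]$. For small $r$, Lemma 2(a) and (c) give

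$$
\sup_{\|h\|_2\le r}\sum_ig\{z_i^T\beta(h)\}\le\max_{e\in\mathcal E}\sum_iG_e(z_i),\qquad 
G_e=g(t)+C\sqrt r\,e^{-c|t|}+D_e^2/16 .
$$

By (5), Lemma 2(b) and $dP/d\Phi\le2$,

$$E_Pe^{G_e}\le1-\frac{\Psi_*-C\sqrt r-C/b}{b}.$$

Choose $r$ small and $b_0$ large enough that the numerator is at least $(1-\varepsilon/2)\Psi_*$. Markov's inequality then yields

$$
P\Big\{\sum_iG_e(z_i)\ge0\Big\}\le\exp\{-(1-\varepsilon/2)\Psi_*n/R\}\le e^{-(1+\varepsilon/2)H}.
$$

For each support, place centers on an $r/4$-net of each sphere of radius $b_0(1+r/4)^l\le R$, $l=0,1,\dots$. Every β in (10) equals $\beta(h)$ with $\|h\|_2\le r$ for one of these centers. Since $R\le n/k$, the number of pairs consisting of a center and a vector $e$ is at most

$$\binom pk\,(C/r)^k\,R^{k-1}\log R\le\exp\{H+O(k+\log\log n)\}=e^{H+o(H)}.$$

A union bound proves (10).

**Part 1, bounded norms.** It remains to consider $k$-sparse stationary points with $\|\beta\|_\Sigma\le b_0$. Put $F(\beta)=E_P\omega(z^T\beta)$ and $V=z^T\beta$. Gaussian integration by parts gives

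$$\nabla F(\beta)=\Sigma(\alpha_1\beta+\alpha_2\beta^*),$$

where

$$\alpha_1=E_\Phi[\omega''(V)\{1+\Delta(U)\}],\qquad\alpha_2=E_\Phi\{\omega'(V)\Delta'(U)\}.$$

Here $|\alpha_1|\le C$. Also $\alpha_2\ge c$, because $\Delta'\ge0$ has positive integral over a bounded interval, on which the density of $U$ and $E_\Phi\{\omega'(V)\mid U\}$ are bounded below.

With probability tending to one,

$$|e^T\{\nabla\ell(\beta)+\nabla F(\beta)\}|\le C\sqrt{k\log p/n}$$

for all $k$-sparse β in this ball and all $2k$-sparse $e$ with $\|e\|_\Sigma\le1$. To see this, note that the summands $\omega'(z_i^T\beta)z_i^Te$ are uniformly sub-Gaussian, and that nets of mesh $1/n$ have $e^{O(k\log p)}$ points. Moreover, the expression is $Ck$-Lipschitz on the event $\max_jn^{-1}\sum_iz_{ij}^2\le C$, whose probability tends to one.

At a stationary point, $\|\nabla\ell(\beta)\|_\infty\le\lambda$. Hence

$$
|e^T\nabla F(\beta)|\le C\sqrt k\,\lambda\quad\text{for all such }e. \tag{11}
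$$

Taking $e$ proportional to $\alpha_1\beta+\alpha_2\beta^*$ gives $\|\alpha_1\beta+\alpha_2\beta^*\|_\Sigma\le C\sqrt k\lambda\to0$. So $\|\beta\|_\Sigma\ge c$, and the direction of β is within $C\sqrt k\lambda$ of that of $\beta^*$ or of $-\beta^*$.

Suppose that $\operatorname{cov}_\Phi(U,V)\le0$. By (4), $E_\Phi A(V)<0$, and so

$$
\beta^{*T}\nabla F(\beta)=\frac{\operatorname{cov}_\Phi(U,V)}{\operatorname{var}_\Phi V}\,E_\Phi A(V)+E_\Phi\{U\Delta(U)\omega'(V)\}\ge c .
$$

This contradicts (11). The negative sign is therefore excluded, and Part 1 is proved.

**Part 2.** Take either profile from Lemma 1, and set

$$b=(1+2\varepsilon)\operatorname{Ent}(q)\,n/H,\qquad K=\frac{1+\varepsilon}{1+2\varepsilon}H .$$

Then $m\asymp H$. Since ε and $r$ can be taken arbitrarily small, it suffices to verify the hypotheses of Lemma 4 and the correlation bound.

*The planted laws.* Since $\|\Sigma\beta^*\|_2\le C$, there is a set $N$ of at least $p/2$ indices outside $S$ on which $|(\Sigma\beta^*)_j|\le C/\sqrt p$. Draw $T$ uniformly from the $k$-subsets of $N$. Draw $u$ uniformly from $[1,2]^T$, and put $v=u/\|u\|_\Sigma$. This defines Π. Every β supported in such a $T$ satisfies

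$$|\beta^T\Sigma\beta^*|\le C\sqrt{k/p}\,\|\beta\|_\Sigma, \tag{12}$$

which is the required correlation bound.

With $t=bz^Tv$, define

$$\frac{dP_v}{dP}=\frac{q(t)}{c_v},\qquad c_v=E_Pq(t)=1+O(1/b).$$

By (12), $E_\Phi(U\mid\xi)$ is a linear form in $(t/b,\xi_2,\dots,\xi_k)$ whose coefficient vector has norm at most $C\sqrt{k/p}$. Since Δ is odd and Lipschitz, $|E_\Phi\{\Delta(U)\mid\xi\}|\le C|E_\Phi(U\mid\xi)|$. Thus (6) holds with $\delta_n^2=C(k/p+b^{-2})$.

By (5), under $P_v$ the variable $\log\Lambda_v$ has mean $\{\operatorname{Ent}(q)+o(1)\}n/b$ and variance $O(n/b)$. Chebyshev's inequality gives the first requirement in (9).

*Angles.* Let $v,v'$ be independent draws from Π, with supports $T,T'$, and let ϑ be their angle in the Σ inner product. Then

$$
\sin\vartheta\ge c\sqrt{|T\setminus T'|/k},\qquad 
\Pr(\sin\vartheta\le\delta\mid T=T')\le(C\delta)^{k-1}\quad(\delta>0). \tag{13}
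$$

The first bound follows from the eigenvalue condition and the size of the entries. For the second, $u$ must lie within Euclidean distance $C\delta\sqrt k$ of a given line. This tube meets the cube in volume at most $\sqrt k\,(C\delta)^{k-1}$, and $\sqrt k\le2^{k-1}$.

*The second moment.* Put $t'=bz^Tv'$. The joint density of $(t,t')$ is at most $C/(b^2\sin\vartheta)$, and $q-1$ is bounded with compact support. Hence

$$
E_P\Lambda_v\Lambda_{v'}=\Big[1+\frac{\operatorname{cov}_P\{q(t),q(t')\}}{c_vc_{v'}}\Big]^n\le\exp\Big(\frac{CH}{b\sin\vartheta}\Big). \tag{14}
$$

Put $\delta=(\log n)/b$, which is $o(1/k)$ by (3). We split the integral in (9) into three parts.

(i) *Pairs with $\sin\vartheta\le\delta$.* By (13), these pairs have $T=T'$, and their probability is at most

$$\binom{|N|}{k}^{-1}(C\delta)^{k-1}\le\exp\big[-H+O\{k\log(H/k)+k\log\log n\}\big]=e^{-H+o(H)}.$$

Their contribution is at most $e^{K-H+o(H)}\to0$.

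(ii) *Pairs with $\sin\vartheta>\delta$ and $|T\cap T'|>k/2$.* Their probability is at most $2^k(2k/p)^{k/2}\le e^{-cH}$. The bound (14) is at most $e^{CH/\log n}$. Their contribution tends to zero.

(iii) *Pairs with $|T\cap T'|\le k/2$.* Here $\sin\vartheta\ge c$, so by (3) the bound (14) is $\exp\{o(\log p/\log n)\}$. If $p\le n^8$, this is $1+o(1)$, as required.

Suppose instead that $p>n^8$. The bound is then $p^{o(1)}$. We have

$$E|v^T\Sigma v'|\le Ckp^{-2}\sum_{j,l}|\Sigma_{jl}|\le Ckp^{-1/2}.$$

So the pairs with $|v^T\Sigma v'|>p^{-1/4}$ have probability at most $Cp^{-3/16}$, and they contribute $o(1)$. For the remaining pairs, (12) shows that all correlations of $(t,t',U)$ under Φ are $O(p^{-1/4})$. By Pinsker's inequality, this Gaussian triple is within $Cp^{-1/4}$ in total variation of an independent triple with the same marginals. For an independent triple, the covariance in (14) is zero. Thus the actual covariance is $O(p^{-1/4})=O(n^{-2})$, and $E_P\Lambda_v\Lambda_{v'}\le1+o(1)$.

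This proves (9) and completes the proof of Theorem 1. □

### Appendix C. Proof of Theorem 2

It suffices to treat an arbitrary sequence $(T,\varsigma)$. Fix a profile with $d_1>0$. Choose $L\to\infty$ with $L^2\le\min(\kappa_n/2,\sqrt{\log n})$, and put

$$b=\frac{L^2n}{k\log n}.$$

Then $m/k\to\infty$ and $m\le k\log p$. Draw $u$ uniformly from $[1,2]^T$, and let $v$ be the vector $(\varsigma_ju_j)_{j\in T}$ normalized in $\|\cdot\|_\Sigma$. The second bound in (13) remains valid.

The variables in $T$ may now be informative, so the planted law must also remove the signal near the hyperplane. With $t=bz^Tv$, define

$$
\frac{dP_v}{d\Phi}=\frac{q(t)+\Delta(U)1\{|t|>L\}}{c_*},\qquad c_*=E_\Phi q(t)=1+O(1/b).
$$

For large $n$, we have $q=1$ outside $[-L,L]$, so this function is nonnegative. It integrates to one because its second term is odd in $z$. It is bounded and satisfies (6) with $\delta_n^2=C(e^{-\gamma L}+b^{-2})$. Moreover,

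$$
\frac{dP_v}{dP}=\frac{1+\varphi_v}{c_*},\qquad 
\varphi_v=1\{|t|\le L\}\,\frac{q(t)-1-\Delta(U)}{1+\Delta(U)},\qquad E_P\varphi_v=c_*-1 .
$$

Recall that $1/\{1+\Delta(U)\}\le1+e^{-U}$. Multiplying Φ by $e^{-U}$ gives a bounded multiple of a shifted Gaussian law, which obeys the same density bounds for $t$ and $(t,t')$. Therefore

$$E_P\varphi_v^2\le\frac{CL}{b},\qquad E_P|\varphi_v\varphi_{v'}|\le\frac{CL^2}{b^2\sin\vartheta}.$$

The first inequality gives $E_{P_v}\Lambda_v=E_P\Lambda_v^2\le\exp(Ck\log n/L)$. By Markov's inequality, the first requirement in (9) holds with $K=2Ck\log n/L=o(k\log n)$. The second inequality gives

$$
E_P\Lambda_v\Lambda_{v'}\le\exp\Big(\frac{C\epsilon_n}{\sin\vartheta}\Big),\qquad 
\epsilon_n=\frac{k\log n}{b}\le\frac{k^2\log^2n}{n}\to0 .
$$

Put $\delta=\epsilon_n/k$, which is at most $n^{-1/3}$ for large $n$. Split the integral in (9) as follows, using (13) and $k-1\ge k/2$.

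- Pairs with $\sin\vartheta\le\delta$ contribute at most $e^K(Cn^{-1/3})^{k-1}\to0$.
- Pairs with $\delta<\sin\vartheta\le\sqrt{\epsilon_n}$ contribute at most $e^{Ck}(C\sqrt{\epsilon_n})^{k-1}\to0$.
- The remaining pairs contribute at most $\exp(C\sqrt{\epsilon_n})\to1$.

Thus (9) holds, and Lemma 4 gives both parts of Theorem 2. □
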